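# A short proof of the steepest descent theorem for measures

Claude

*Autonomous unpublished manuscript*

This note gives a short proof, free of extreme point theory, of the theorem of Molchanov and Zuyev on steepest descent for functionals of measures under $k$ linear constraints. If a steepest direction exists and the constraints fix the total mass, it can be chosen to add at most $k$ atoms and to remove a convex combination of at most $k+1$ restrictions of the current measure to nested sets. For arbitrary linear constraints the same proof gives the bounds $k+1$ and $k+2$. An example attains these larger bounds, so the original statement needs this correction.

*Keywords:* steepest descent, optimisation on measures, linear constraints, level sets, Richter's theorem

## 1. Introduction

In optimal design, estimation of mixtures and the optimisation of Poisson processes, the unknown is a non-negative measure subject to finitely many linear constraints. A descent step adds mass in some places and removes it in others, but cannot remove more than is present. Molchanov and Zuyev (2002, Theorem 4.1) described the best step within a given bound on its total variation: the added part has finitely many atoms, and the removed part is a finite mixture of restrictions of the current measure $\mu$.

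Their proof uses extreme points of infinite-dimensional convex sets. It quotes the description of extreme points of moment sets (Winkler 1988, Theorem 2.1) and a refinement of the theorem of Dubins (1962) on slices of linearly compact sets (Winkler 1988, Proposition 2.1). It also needs to know that the extreme measures dominated by $\mu$ are its restrictions, and that the optima in question are attained at extreme points. Simpler proofs of the first result were given by Pinelis (2012) and Bauch *et al.* (2026), and of the second by Henrion *et al.* (2026). The last paper also treats optimal values of moment problems by means of the theorem of Richter (1957), and is the closest to our treatment of the added part. For the removed part, this route still needs the slice theorem, the identification of extreme points and a maximum principle. A general mixture theorem for compact convex sets can be found in Piunovskiy and Zhang (2023).

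The proof below needs none of these results on extreme points. The removed part is already an explicit mixture of restrictions of $\mu$, namely those to the level sets of its density, just as the added part is a mixture of point masses. One finite-dimensional lemma, proved here in full, shortens both mixtures. Apart from the Hahn, Radon–Nikodym and Fubini theorems, we use only the separation of a point from a convex set in a Euclidean space. The lemma and the level set formula are classical. Our contribution is the observation that together they prove the theorem, on any measurable space and with nested sets.

The original statement is not correct for all linear constraints, since its proof does not keep track of the total variation. Assuming, as that proof does, that a minimiser exists, we obtain the original bounds whenever the constraints fix the total mass or the bound on the step is inactive. The total mass is fixed in all applications considered by Molchanov and Zuyev. In the remaining case both bounds must in general be raised by one, and we prove them in that form.

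Section 2 introduces the problem and recalls the original statement. Section 3 contains the lemma, and Section 4 the theorem with its proof. The examples in Section 5 show that the corrections cannot be avoided.

## 2. Descent under linear constraints

Let $X$ be a non-empty measurable space and $\mathbb M$ the cone of finite non-negative measures on it. A finite signed measure $\eta$ has Jordan decomposition $\eta=\eta^+-\eta^-$ and total variation $\|\eta\|=\eta^+(X)+\eta^-(X)$. By an atom we mean a positive multiple of a Dirac measure $\delta_x$, and we write $\mu|_B=\mu(\cdot\cap B)$.

Fix $\mu\in\mathbb M$ and a functional $f$ whose derivative at $\mu$ has the integral form

$$
G(\eta)=Df(\mu)[\eta]=\int g(x)\,\eta(dx). \tag{2.1}
$$

The constraints on a measure $\nu$ are

$$
H(\nu)=\int h(x)\,\nu(dx)=A, \tag{2.2}
$$

where $h=(h_1,\dots,h_k)$ and $A\in\mathbb R^k$. The functions $g$ and $h$ are measurable and bounded. Boundedness is no extra assumption, since the integrals must exist for every finite measure. The admissible increments form the convex set

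$$
\Upsilon_\mu=\{\eta:\ \mu+\eta\in\mathbb M,\ H(\mu+\eta)=A\},
$$

and a *steepest direction* for the step size $\varepsilon>0$ is a solution of

$$
G(\eta)\to\min,\qquad \eta\in\Upsilon_\mu,\quad \|\eta\|\le\varepsilon. \tag{2.3}
$$

Molchanov and Zuyev (2002, Theorem 4.1) assert, for Polish $X$, that (2.3) has a solution for which $\eta^+$ consists of at most $k$ atoms and

$$
\eta^-=\sum_{i=1}^{k+1}t_i\,\mu|_{B_i},\qquad t_i\ge0,\quad \sum_{i=1}^{k+1}t_i=1, \tag{2.4}
$$

with measurable sets $B_i$ and affinely independent vectors $H(\mu|_{B_i})$. Here vectors $w_i$ are *affinely independent* if $\sum\alpha_iw_i=0$ and $\sum\alpha_i=0$ force all $\alpha_i$ to vanish.

To control the total variation, we record the mass along with the constraints. Put

$$
\bar h=(1,h_1,\dots,h_k),\qquad \bar H(\nu)=\int\bar h\,d\nu=(\nu(X),H(\nu)),
$$

and let $r\le k+1$ be the dimension of the space of functions spanned by $1,h_1,\dots,h_k$. We say that the constraints *fix the total mass* if the constant $1$ is a linear combination of $h_1,\dots,h_k$. In that case $r\le k$.

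## 3. Reduction of mixtures

The following lemma is known. The first half of its proof is the argument for the theorem of Richter (1957), see also Bayer and Teichmann (2006). The second half is Carathéodory's elimination step, as used in linear programming. For a closely related result see Henrion *et al.* (2026, Section 4.2).

**Lemma 3.1.** *Let $P$ be a probability measure on a measurable space $T$, and let $v:T\to\mathbb R^n$ and $c:T\to\mathbb R$ be bounded and measurable. There are points $s_1,\dots,s_m\in T$ and positive weights $t_1,\dots,t_m$ with sum one such that*

$$
\sum_{i=1}^m t_i\,v(s_i)=\int v\,dP,\qquad \sum_{i=1}^m t_i\,c(s_i)\le\int c\,dP, \tag{3.1}
$$

*and $v(s_1),\dots,v(s_m)$ are affinely independent.*

**Proof:** We claim that if a bounded measurable function $w$ with values in a Euclidean space $V$ has mean zero, then $0$ lies in the convex hull of $w(T)$. Use induction on $\dim V$, dimension zero being trivial. If $0$ is outside the convex hull, separation gives a non-zero linear form $\ell$ on $V$ with $\ell(w)\ge0$ on $T$ (in finite dimension the hull need not be closed for this). Since $\ell(w)$ has mean zero, the set $T'=\{\ell(w)=0\}$ has probability one. The induction hypothesis for $T'$ and $\ker\ell$ puts $0$ in the convex hull of $w(T')$, a contradiction.

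The claim for $w=(v,c)-\int(v,c)\,dP$ provides points and weights satisfying (3.1). Choose such a system with the least $m$. Suppose that $\sum\alpha_iv(s_i)=0$ and $\sum\alpha_i=0$ for some $\alpha\ne0$, with the sign of $\alpha$ chosen so that $\sum\alpha_ic(s_i)\ge0$. Replace each $t_i$ by $t_i-\theta\alpha_i$, where $\theta=\min\{t_i/\alpha_i:\alpha_i>0\}$. The new weights are non-negative, have sum one and satisfy (3.1). One of them is zero, contrary to the choice of $m$. □

## 4. The steepest direction

**Theorem 4.1.** *For every $\eta_0\in\Upsilon_\mu$ there is $\eta\in\Upsilon_\mu$ with $\|\eta\|=\|\eta_0\|$ and $G(\eta)\le G(\eta_0)$ such that $\eta^+$ consists of at most $r$ atoms and*

$$
\eta^-=\sum_{i=1}^m t_i\,\mu|_{B_i},\qquad m\le r+1,
$$

*where the $t_i$ are positive with sum one, the measurable sets $B_i$ are nested, and the vectors $\bar H(\mu|_{B_i})$ are affinely independent. In particular, if* (2.3) *has a solution, then it has one of this form.*

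**Proof:** Let $X=X^+\cup X^-$ be a Hahn decomposition for $\eta_0$. Since $\mu+\eta_0\ge0$, we have $\eta_0^-\le\mu|_{X^-}$. Thus $\eta_0^-$ has a density $\varphi:X\to[0,1]$ with respect to $\mu$ that vanishes on $X^+$. The level sets $B(s)=\{\varphi>s\}$, $0<s<1$, are nested subsets of $X^-$, and Fubini's theorem gives

$$
\int\psi\,d\eta_0^-=\int_0^1\Big(\int_{B(s)}\psi\,d\mu\Big)\,ds \tag{4.1}
$$

for every bounded measurable $\psi$.

Apply Lemma 3.1 to Lebesgue measure on $(0,1)$ with $v(s)=\bar H(\mu|_{B(s)})$ and $c(s)=-G(\mu|_{B(s)})$. Put $B_i=B(s_i)$ and $\eta^-=\sum t_i\,\mu|_{B_i}$. The vectors $\bar H(\mu|_{B_i})$ are affinely independent, and by (4.1),

$$
\bar H(\eta^-)=\bar H(\eta_0^-),\qquad G(\eta^-)\ge G(\eta_0^-). \tag{4.2}
$$

If $\eta_0^+=0$, put $\eta^+=0$. Otherwise apply the lemma to $\eta_0^+/\eta_0^+(X)$ on $X^+$ with $v=\bar h$ and $c=g$, and multiply the weights by $\eta_0^+(X)$. This gives $\eta^+=\sum p_j\delta_{x_j}$ with $x_j\in X^+$, affinely independent $\bar h(x_j)$, and

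$$
\bar H(\eta^+)=\bar H(\eta_0^+),\qquad G(\eta^+)\le G(\eta_0^+). \tag{4.3}
$$

The measures $\eta^+$ and $\eta^-$ are carried by $X^+$ and $X^-$, so they are the Jordan parts of $\eta=\eta^+-\eta^-$. Since $\eta^-\le\mu$, the measure $\mu+\eta$ is non-negative. By (4.2) and (4.3), $H(\eta)=H(\eta_0)$, $\|\eta\|=\|\eta_0\|$ and $G(\eta)\le G(\eta_0)$.

Finally, the values of $\bar h$, and hence those of $\bar H$, lie in a linear space of dimension $r$, so $m\le r+1$. The values of $\bar h$ have first coordinate one and so lie in an affine subspace of dimension $r-1$. Hence there are at most $r$ points $x_j$. □

Formula (4.1) is the layer cake representation (see, e.g., Lieb and Loss 2001, Theorem 1.13). The resulting fact that $H(\nu)$ lies in the convex hull of the vectors $H(\mu|_B)$ whenever $0\le\nu\le\mu$ is familiar from the theory of ranges of vector measures (see, e.g., Diestel and Uhl 1977, Chapter IX).

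The statement in its original form now follows.

**Corollary 4.2.** *Suppose that* (2.3) *has a solution and the constraints fix the total mass. Then there is a solution $\eta$ such that $\eta^+$ consists of at most $k$ atoms, $\eta^-$ has the form* (2.4)*, and the vectors $H(\mu|_{B_i})$ with $t_i>0$ are affinely independent. All $k+1$ vectors can be made affinely independent if and only if $h_1,\dots,h_k$ are linearly independent in $L^1(\mu)$.*

**Proof:** Here $r\le k$ and $\bar H$ is a linear function of $H$, so an affine dependence among the $H(\mu|_{B_i})$ would be one among the $\bar H(\mu|_{B_i})$. Theorem 4.1 thus gives the first assertion, after adding terms of weight zero.

The family of all vectors $H(\mu|_B)$ contains $0$, and a vector $u$ is orthogonal to it exactly when $\sum u_ih_i=0$ $\mu$-almost everywhere. If the $h_i$ are independent in $L^1(\mu)$, its affine hull is therefore $\mathbb R^k$, and the terms of weight zero can be chosen to complete an affine basis. Otherwise the family lies in a hyperplane and contains no $k+1$ affinely independent vectors at all. □

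For completeness, we show that the original bounds also survive with free total mass when the bound on the step is inactive. This takes one more elimination step.

**Corollary 4.3.** *The conclusions of Corollary 4.2 hold for arbitrary constraints* (2.2) *if* (2.3) *has a solution that minimises $G$ over the whole of $\Upsilon_\mu$.*

**Proof:** By Theorem 4.1, problem (2.3) has solutions $\eta=\sum p_j\delta_{x_j}-\sum t_i\,\mu|_{B_i}$ with positive coefficients, $\sum t_i=1$, and no $x_j$ in any $B_i$. Take one with the fewest terms. It suffices to show that the $h(x_j)$ are linearly independent and the $H(\mu|_{B_i})$ affinely independent, since terms of weight zero can then be added as before.

Let $\alpha\neq0$ be a dependence of either kind, and put $\zeta=\sum\alpha_j\delta_{x_j}$ or $\zeta=-\sum\alpha_i\,\mu|_{B_i}$ respectively. Then $\eta-\theta\zeta\in\Upsilon_\mu$ for all small $|\theta|$, so $G(\zeta)=0$. Choose the sign of $\alpha$ so that $\sum\alpha_j\ge0$, respectively $\sum\alpha_i\,\mu(B_i)\ge0$. In both cases $\alpha$ has a positive entry. Increase $\theta$ from zero until the first coefficient of $\eta-\theta\zeta$ vanishes. The measure stays in $\Upsilon_\mu$ and its total variation does not increase. We obtain a solution with fewer terms, a contradiction. □

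## 5. Examples

### 5.1. *Free total mass*

Let $\mu$ be the counting measure on $X=\{1,\dots,k+1\}$. Choose $q_1,\dots,q_{k+1}\in(0,1)$ so that $1,q_1,\dots,q_{k+1}$ are linearly independent over the rationals, and put $q=\sum q_j\delta_j$. Take

$$
H_i(\nu)=\frac{\nu(\{i\})}{q_i}-\frac{\nu(\{k+1\})}{q_{k+1}},\quad i=1,\dots,k,\qquad A=H(\mu),\qquad \varepsilon=\|q\|.
$$

The functions $h_i$ are linearly independent, so the regularity condition of Molchanov and Zuyev (2002) holds. The increments allowed in (2.3) are exactly $\theta q$ with $|\theta|\le1$.

For $f(\nu)=-\nu(X)$ the only solution is $\eta=q$, which has $k+1$ atoms. For $f(\nu)=\nu(X)$ the only solution is $\eta=-q$. If $q=\sum_{i=1}^m t_i\,\mu|_{B_i}$ with $\sum t_i=1$, then each of the $k+2$ rationally independent numbers $1,q_1,\dots,q_{k+1}$ is a sum of some of the $t_i$. Hence $m\ge k+2$.

Thus each of the original bounds can fail, for every $k\ge1$, and each of the bounds of Theorem 4.1 is attained with $r=k+1$.

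### 5.2. *Existence of a steepest direction*

Let $X$ be a compact metric space, let $g$ and $h$ be continuous, and let $H(\mu)=A$. The increments allowed in (2.3) then form a non-empty weak\* compact set on which $G$ is continuous, so a solution exists. This covers the finite grids used in computations.

On a general Polish space existence has to be assumed. Take $X=(0,1]$, $\mu=\delta_1$, $g(x)=x$, $\varepsilon=1$ and the single constraint $\nu(X)=1$. The infimum in (2.3) is $-1/2$. It is approached by $(\delta_x-\delta_1)/2$ as $x\downarrow0$ but is not attained. In such cases Theorem 4.1 still shows that increments of the stated form give the same infimum.

### 5.3. *Richter's theorem as a special case*

Let $P$, $T$ and $v$ be as in Lemma 3.1. Form $X$ by adding a point $o$ to $T$, and set $v(o)=\int v\,dP$. Take $\mu=\delta_o$, $h=(1,v)$, $A=H(\mu)$, $\varepsilon=2$, and let $g$ be the indicator of $\{o\}$. The solutions of (2.3) are the measures $Q-\delta_o$, where $Q$ is a probability measure on $T$ with $\int v\,dQ=\int v\,dP$. The bound on $\eta^+$ says that $Q$ can be chosen to consist of at most $n+1$ atoms, which is Richter's theorem for bounded functions. Any proof of the steepest descent theorem therefore also proves the first half of Lemma 3.1 on the spaces it covers.
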